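\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\newcommand{\HH}{{\sf H}}
\newcommand{\II}{{\sf I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pe}{P_{\sf e}}
\newcommand{\gn}[1]{\Vert #1\Vert_{\sf g}}
\allowdisplaybreaks

\title{Quantum Entanglement Can Eliminate the Tradeoff Between Communication and Instantaneous Detection, and Whether It Does Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In joint communication and instantaneous detection (JCID), a receiver must report a binary i.i.d. channel state in every time slot and decode a message at the end of a long block. Over a classical channel, entanglement improves neither the capacity $C$ nor the least detection error. We show that its benefit for the joint task can nevertheless be as large as these two facts permit. For equiprobable, equally weighted states and every $\epsilon>0$, there is a classical channel on which entanglement achieves rate $C$ with no detection errors, while no unentangled protocol improves on the detection error of time sharing by more than $\epsilon$. It is undecidable whether a given classical channel behaves in this way or whether entangled protocols are also within $\epsilon$ of time sharing. For arbitrary finite-dimensional quantum channels, we give a single-letter formula for the entangled region when the transmitter may encode jointly across time slots. Feedback and detector memory do not enlarge this region, and its auxiliary quantum system has no computable dimension bound. Joint encoding matters: on an explicit qubit channel it achieves more than $0.44$ bits per use with vanishing detection error, whereas the rate of slot-by-slot encoders vanishes despite unlimited entanglement.
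\end{abstract}

\section{Introduction}
Shared entanglement can raise the capacity of a quantum channel \cite{BSST} and can make a target easier to detect \cite{Lloyd}. When one signal has to serve both purposes, a conflict appears. Communication calls for a signal that the receiver cannot predict, and detection is easiest when the receiver knows what was sent. Conflicts between deterministic and random signaling are a central theme of integrated sensing and communication \cite{Xiong,Jiao}. Yao and Jafar \cite{YJ} isolated a sharp form of this conflict in the problem of \emph{joint communication and instantaneous detection} (JCID), where the receiver must announce the channel state in each slot, long before it can decode the codeword. They asked how much the two tasks can gain from entanglement at the same time.

For mixtures of identity, depolarizing and erasure (IDE) channels, \cite{YJ} finds the unentangled region and shows that superdense coding can improve substantially on it. That work gives no converse for entangled protocols. Moreover, its entangled inner bound is the unentangled region of a channel with dimension $d^2$ in place of $d$. Each task benefits from the larger signal space, and the conflict between them keeps its classical form. This leaves two basic questions. What is the entangled region of a general channel? And can entanglement reduce the conflict itself? Classical channels are the natural test for the second question, since over them entanglement is useless for each task alone.

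Other quantum formulations of joint communication and sensing study the detection exponent for a static parameter \cite{Wang,Erdogan}, or let the receiver estimate the state sequence after the block ends \cite{Pereg}. The closest precedent for our results on classical channels is the work of Leditzky et al. \cite{LALS}, who embed nonlocal games in multiple access channels and obtain both a gain from entanglement between transmitters and an undecidability result. Unbounded gains are known for multiple access channels with state information \cite{YJMAC}. Point-to-point gains are known under a zero-error requirement \cite{CLMW} and when the transmitter observes the channel state causally \cite{YJCSIT}. Our setting has one transmitter, which never sees the state, and only requires a vanishing decoding error. It also presents a specific obstacle. The transmitter chooses its own question in the embedded game, and it may leak most of its input to the receiver's quantum memory at a corresponding cost in rate. A sharp converse must control every such compromise. Undecidability results for other quantum capacities appear in \cite{BMZ,UQC}. Our single-letter formula adapts the difference of Holevo informations that Bennett et al. \cite{BHLS} used for bipartite gates, and is related to Dupuis's formula for channels with side information \cite{Dupuis}.

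The main result is a reduction from games to channels that preserves the whole tradeoff curve (Theorem \ref{thm:game}). Take any game in which Bob must guess one bit determined by the questions and Alice's answer. We construct a classical channel whose least detection error at rate $R$ is, up to an arbitrarily small additive term, $R/C$ times the least losing probability of the game. This holds both with and without entanglement. It follows that entanglement can turn nearly the worst possible tradeoff into no tradeoff (Theorem \ref{thm:extreme}). With the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}, it follows that no algorithm distinguishes this situation from one where entanglement is nearly useless (Theorem \ref{thm:undec}). These results hold for the protocols of \cite{YJ}, with equiprobable and equally weighted states. For arbitrary quantum channels, Theorem \ref{thm:general} gives the exact region when the encoder may act jointly on all slots. It is an outer bound for the slot-by-slot encoders of \cite{YJ}, and Theorem \ref{thm:block} shows that those encoders can lose an unbounded factor in rate.

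\vspace{0.2cm}
\noindent{\it Notation:} $[n]=\{1,\dots,n\}$. All alphabets and dimensions are finite, and logarithms are to base $2$. $\HH$ and $\II$ denote von Neumann entropy and mutual information, and $h_b$ is the binary entropy function. $\Vert\cdot\Vert_1$ is the trace norm, and $\Vert\cdot\Vert$ is the Euclidean or operator norm. The positive part of a Hermitian operator $O$ is $O_+$. Inverses are taken on supports. Addition modulo $2$ is written $\oplus$.

\section{JCID with Entanglement Assistance}\label{sec:model}
We use the framework of \cite{YJ}. There are two quantum channels $\mathcal{N}^{(1)},\mathcal{N}^{(2)}$ from $A'$ to $A''$. In slot $t\in[T]$, the input $A'_t$ passes through $\mathcal{N}^{(S_t)}$. The states $S_t$ are i.i.d. with $\Pr(S_t=s)=\theta_s$, and neither party knows them in advance. Write $\mathcal{N}=\theta_1\mathcal{N}^{(1)}+\theta_2\mathcal{N}^{(2)}$. The message $W$ is uniform on $[M]$.

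Before $W$ is drawn, the parties share a state $\rho_{A_1B_1\cdots A_TB_T}$ of their choice, which may include common randomness. The transmitter holds the $A_t$ and the receiver holds the $B_t$. In slot $t$, the transmitter applies a channel $\mathcal{E}_t^{(W)}\colon A_t\to A'_t$. The receiver applies an instrument $\{\mathcal{M}^{(\hat s)}\}_{\hat s\in\{1,2\}}$ to $A''_tB_t$, announces the outcome $\hat S_t$, and stores the residual system $Q_t$. After slot $T$, it measures all the $\hat S_tQ_t$ jointly to obtain $\hat W$.

\begin{definition}[Classes of protocols]
The protocols just described are the \emph{entangled protocols} of \cite{YJ}. Such a protocol is \emph{unentangled} if $\rho$ is separable across all $2T$ systems. We also consider two larger classes.
\begin{enumerate}
\item A \emph{block protocol} replaces $\bigotimes_t\mathcal{E}_t^{(W)}$ by one channel $\mathcal{E}^{(W)}\colon A_1\cdots A_T\to A'_1\cdots A'_T$. The receiver is unchanged.
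\item In an \emph{adaptive protocol}, each party has a quantum memory, and the initial joint state is independent of $W$. In slot $t$, the transmitter produces $A'_t$ and a new memory by a channel depending on $(W,t)$. The receiver applies an instrument $\mathcal{M}_t$ to $A''_t$ and its entire memory $V_t$. This yields $\hat S_t$, a system $Q_t$, and a feedback system that is delivered noiselessly to the transmitter. The new memory is $V_{t+1}=\hat S_tQ_t$, and the decoder measures $V_{T+1}$.
\end{enumerate}
\end{definition}

\subsection{Performance metrics}
Fix weights $\pi_1,\pi_2>0$ with $\pi_1+\pi_2=1$. The communication and detection errors are
\begin{align}
P_{\sf c}=\max_w\Pr(\hat W\ne w\mid W=w),\qquad P_{\sf d}^t=\sum_s\pi_s\Pr(\hat S_t\ne s\mid S_t=s),\qquad P_{\sf d}=\max_tP_{\sf d}^t.
\end{align}
A pair $(R,\Pe)$ with $R\ge0$ is achievable by a class of protocols if, for every $\epsilon>0$, some protocol in the class has
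\begin{align}
\tfrac1T\log M\ge R-\epsilon,\qquad P_{\sf c}\le\epsilon,\qquad P_{\sf d}\le\Pe+\epsilon.
\end{align}
The regions of unentangled, entangled, block and adaptive protocols are denoted by $\mathfrak{R}_u^*\subseteq\mathfrak{R}_e^*\subseteq\mathfrak{R}_b^*\subseteq\mathfrak{R}_a^*$. For $x\in\{u,e,b\}$, let $E_x(R)$ be the least $\Pe$ with $(R,\Pe)\in\mathfrak{R}_x^*$.

\begin{remark}
The definition in \cite{YJ} requires $P_{\sf d}\le\Pe$. We allow the slack $\epsilon$ so that the regions are closed. Our converses therefore apply to both definitions. The entangled protocols in Theorems \ref{thm:extreme} and \ref{thm:undec} have $P_{\sf d}=0$ exactly.
\end{remark}

\subsection{Classical channels}
A \emph{classical channel} measures its input in a fixed basis, with outcome $X$, and outputs a symbol $Y$ with distribution $N_s(\cdot\mid X)$. Let $C$ be the Shannon capacity of $\theta_1N_1+\theta_2N_2$, and let
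\begin{align}
e(x)=\sum_y\min_s\pi_sN_s(y\mid x),\qquad P_{{\sf e},\min}=\min_xe(x).
\end{align}
Thus $e(x)$ is the least error of a detector that knows the input is $x$.

We call a classical channel \emph{normalized} if $\theta_s=\pi_s=1/2$, $P_{{\sf e},\min}=0$ and $C>0$. On such a channel, a known input achieves $(0,0)$, and a capacity-achieving code with blind guessing of the state achieves $(C,1/2)$. Sharing time between them, with the slots assigned by common randomness, gives
\begin{align}\label{eq:trivial}
0\le E_b(R)\le E_e(R)\le E_u(R)\le\frac{R}{2C},\qquad 0\le R\le C.
\end{align}

\subsection{Useful definitions for game channels}
A \emph{projection game} $G$ has question sets $\mathcal{I},\mathcal{J}$, a rational distribution $\mu$ on $\mathcal{I}\times\mathcal{J}$, an answer set $\mathcal{A}$, and a function $f\colon\mathcal{I}\times\mathcal{A}\times\mathcal{J}\to\{0,1\}^\nu$. Alice receives $i$ and answers $a$. Bob receives $j$ and answers $b$. They cannot communicate, and they win if $b=f(i,a,j)$. Nonempty answer sets that depend on $i$ fit this form after labels are repeated. We assume that the marginal $\mu(i)$ is positive for every $i$.

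The game is \emph{binary} if $\nu=1$. Let $\ell_c(G)$ be the least losing probability of a classical strategy, and let $\ell_q(G)$ be the infimum over finite-dimensional quantum strategies. A strategy that never loses is \emph{perfect}.

\begin{definition}[Game channel]\label{def:channel}
Let $G$ be a binary projection game, let $m\ge2$, and put $n=m^2$. Let $\Phi$ be the set of functions from $[2^n]$ to $\mathcal{I}$. A \emph{random hash} is a random $\phi\in\Phi$ whose values are i.i.d. with distribution $\mu(i)$. The classical channel $N[G,m]$ has $\theta_s=\pi_s=1/2$ and inputs
\begin{align}
x=\big(k,(a_\phi)_{\phi\in\Phi}\big)\in[2^n]\times\mathcal{A}^\Phi .
\end{align}
With probability $1/m$, it is in \emph{data mode} and outputs $(k,S)$. Otherwise it is in \emph{test mode}. It then draws a random hash $\phi$, draws $j\sim\mu(\cdot\mid\phi(k))$, and outputs $(\phi,j,c)$, where
\begin{align}
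c=(S-1)\oplus f\big(\phi(k),a_\phi,j\big).
\end{align}
The mode is visible at the output.
\end{definition}
The input and output together determine $S$, and the data mode alone gives $C\ge n/m=m$. So $N[G,m]$ is normalized.

\subsection{Results}
We begin with arbitrary quantum channels. A \emph{single-letter scheme} consists of a state $\sigma_{UA'B}=\sum_uP_U(u)\ket{u}\!\bra{u}\otimes\sigma^u_{A'B}$ and an instrument $\mathcal{M}\colon A''B\to\hat SQ$. The sizes of $U$, $B$ and $Q$ are finite but unrestricted. Let $\kappa_{U\hat SQ}$ be the result of applying $\mathcal{N}$ and then $\mathcal{M}$ to $\sigma$, and set
\begin{align}\label{eq:rp}
r=\II(U;\hat SQ)_\kappa-\II(U;B)_\sigma,\qquad p=\sum_s\pi_s\Tr\mathcal{M}^{(3-s)}\big((\mathcal{N}^{(s)}\otimes\mathrm{id})(\sigma_{A'B})\big).
\end{align}

\begin{theorem}[General channels]\label{thm:general}
For all finite-dimensional $\mathcal{N}^{(1)},\mathcal{N}^{(2)}$,
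\begin{align}\label{eq:general}
\mathfrak{R}_b^*=\mathfrak{R}_a^*=\cl\big\{(R,\Pe)\colon 0\le R\le r,\ \Pe\ge p\ \text{ for some single-letter scheme}\big\}.
\end{align}
\end{theorem}
\noindent The proof is in Appendix \ref{app:general}. The term $\II(U;B)$ is the rate paid for giving the detector advance knowledge of the signal. The first term in $r$ is evaluated after detection, so it accounts for the disturbance caused by the measurement. The next proposition, proved in the same appendix, records the elementary facts about classical channels.

\begin{proposition}\label{prop:classical}
For a classical channel, every single-letter scheme has $r\le\II(X;Y\mid B)\le C$ and $p\ge P_{{\sf e},\min}$. Hence entanglement helps neither task alone. Moreover,
\begin{align}\label{eq:unent}
\mathfrak{R}_u^*=\conv\bigcup_{P_X}\Big\{(R,\Pe)\colon0\le R\le\II(X;Y),\ \Pe\ge\sum_y\min_s\pi_s\sum_xP_X(x)N_s(y\mid x)\Big\}.
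\end{align}
\end{proposition}

The following theorem determines the tradeoffs of a game channel up to a vanishing term.

\begin{theorem}[Game channels]\label{thm:game}
Let $G$ be a binary projection game and let $\epsilon_m=9(|\mathcal{J}|+1)/m+2(|\mathcal{I}|2^{-m})^{1/4}$. For the channel $N[G,m]$ and all $R\in[0,C]$,
\begin{align}
\ell_c(G)\frac RC-\epsilon_m&\le E_u(R)\le\ell_c(G)\frac RC,\label{eq:gameu}\\
\ell_q(G)\frac RC-\epsilon_m&\le E_b(R)\le E_e(R)\le\ell_q(G)\frac RC.\label{eq:gamee}
\end{align}
If $G$ has a perfect quantum strategy, then entangled protocols achieve rate $C$ with $P_{\sf d}=0$.
\end{theorem}
\noindent The proof is in Appendix \ref{app:game}. Its main step, Lemma \ref{lem:key}, converts the von Neumann entropy left in the input into a proportional losing probability, with an error that does not depend on the dimension of the receiver's memory. Suitable games then give the two main consequences.

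\begin{theorem}[Largest possible gain]\label{thm:extreme}
For every $\epsilon>0$, there is a normalized classical channel with $C\ge1/\epsilon$ such that
\begin{align}
E_e(R)=0\quad\text{and}\quad E_u(R)\ge\frac{R}{2C}-\epsilon\qquad\text{for all }R\in[0,C].
\end{align}
\end{theorem}

\begin{theorem}[Undecidability]\label{thm:undec}
There is an algorithm that takes a Turing machine and a rational $\epsilon>0$, and outputs a normalized classical channel with rational transition probabilities, such that the following hold for all $R\in[0,C]$.
\begin{enumerate}
\item In every case, $E_u(R)\ge R/(2C)-\epsilon$.
\item If the machine halts on the empty input, then $E_e(R)=E_b(R)=0$.
\item If it does not halt, then $E_e(R)\ge E_b(R)\ge R/(2C)-\epsilon$.
\end{enumerate}
\end{theorem}

Whether auxiliary quantum systems in single-letter formulas can be bounded in dimension is a recurring question \cite{Dupuis,BG}. For \eqref{eq:general}, there is no computable bound even for a coarse approximation.

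\begin{corollary}\label{cor:dim}
Fix $\eta\in[0,1/2)$. No computable function assigns to every normalized rational classical channel an integer $D$ such that the region \eqref{eq:general}, restricted to $\dim B\le D$, contains $(C,E_b(C)+\eta)$.
\end{corollary}
\noindent Theorems \ref{thm:extreme} and \ref{thm:undec} and Corollary \ref{cor:dim} are proved in Appendix \ref{app:amplify}. Some observations and examples help to interpret them.

\begin{enumerate}[label={\bfseries O\arabic*:},wide=3pt,leftmargin=0em]
\item In Theorem \ref{thm:extreme}, the unentangled rate at $\Pe=0$ is at most $2\epsilon C$. Both the additive and the multiplicative rate gains are therefore unbounded. At rate $C$, entanglement replaces almost blind guessing by error-free detection. By \eqref{eq:trivial}, the separation is optimal up to $\epsilon$ at every rate.
\item The constant $1/4$ approximates $E_e(C)$ within $1/4$ on every normalized channel. By Theorem \ref{thm:undec}, no algorithm guarantees any smaller additive error. In contrast, \eqref{eq:unent} is an optimization over a finite-dimensional compact set.
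\item The gain is due to the detection deadline. Suppose that $\pi_s=\theta_s$, there is no feedback, and the estimates may wait until the block ends. Decoding first achieves $R\le\II(X;Y)$, $\Pe\ge\EE\,e(X)$, as in \cite{ZVM}. Entanglement cannot improve on this. Indeed, $\II(W;Y^TB^T)\le\sum_t\II(X_t;Y_t)$, and a detector that is given $X^T$ gains nothing from $B^T$.
\end{enumerate}

\begin{example}[A small channel]\label{ex:penta}
Label the five vertices of the complete graph $K_5$ with parities $0,0,0,0,1$. In the pentagram game, Alice receives a uniform vertex and assigns bits with the prescribed parity to its four edges. Bob receives one of those edges at random and must output its bit. No assignment to all ten edges meets all five constraints, so $\ell_c\ge1/20$. There is a perfect quantum strategy using three Bell pairs \cite{Mermin,CM}.

Consider the channel whose $40$ inputs are the pairs (vertex, valid assignment). It outputs a uniform incident edge together with the bit of that edge plus $S-1$ modulo $2$. Take $\theta_s=\pi_s=1/2$. Only the edge carries information about the input, so $C=\log(10/4)\approx1.322$. A transmitter that encodes the message in the vertex and obtains the assignment from the perfect strategy achieves $(C,0)$.

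Without entanglement, zero error in \eqref{eq:unent} forces all inputs in the support of $P_X$ to agree on shared edges. So at most four vertices are used. By symmetry and concavity the uniform distribution on them is best. It gives six edges probability $1/8$ and four edges probability $1/16$. The largest unentangled rate at $\Pe=0$ is thus exactly $3.25-2=1.25$.
\end{example}

\begin{example}[CHSH]
The CHSH game has uniform question bits and $f(i,a,j)=a\oplus ij$, with $\ell_c=1/4$ and $\ell_q=\sin^2(\pi/8)$. Fix any $\Pe\in(0,\sin^2(\pi/8)]$. By Theorem \ref{thm:game}, the ratio of the best entangled and unentangled rates of $N[G,m]$ tends to $1+1/\sqrt2$ as $m\to\infty$. A gain therefore requires neither a perfect strategy nor error-free detection.
\end{example}

\section{JCID with Slot-by-Slot Encoders}
For entanglement-assisted communication alone, slot-by-slot encoders lose nothing. Position-based coding \cite{AJW} attains the capacity, and its encoder in each slot only selects the $W$-th of $M$ shared systems. It is natural to expect that $\mathfrak{R}_e^*=\mathfrak{R}_b^*$ as well. This fails for a simple channel with a qubit input. Let $\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$, let $\ket{\bot}$ be an erasure flag orthogonal to the qubit, and set
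\begin{align}\label{eq:qubit}
\mathcal{N}^{(1)}(\rho)=\rho,\qquad\mathcal{N}^{(2)}(\rho)=\bra0\rho\ket0\,\ket+\!\bra++\bra1\rho\ket1\,\ket\bot\!\bra\bot,\qquad\theta_s=\pi_s=\tfrac12 .
\end{align}
Optically, the target is a polarizer followed by a rotation through $45^\circ$.

\subsection{Result}
\begin{theorem}\label{thm:block}
For the channel \eqref{eq:qubit}, $(0.445,0)\in\mathfrak{R}_b^*$. On the other hand, every $(R,\Pe)\in\mathfrak{R}_e^*$ with $\Pe<10^{-4}$ satisfies
\begin{align}\label{eq:slotbound}
R\le2\Delta+(1+\Delta)\,h_b\Big(\frac{\Delta}{1+\Delta}\Big),\qquad\Delta=10\,\Pe^{1/4}.
\end{align}
In particular, the rate of entangled protocols tends to zero with $\Pe$.
\end{theorem}
\noindent The proof is in Appendix \ref{app:block}. The converse allows arbitrary entanglement across time in the shared state.

\section{Conclusion}
Entanglement can remove the conflict between communication and instantaneous detection on channels where it helps neither task alone. Among normalized classical channels, nearly the entire range between time sharing and no tradeoff can be gained in this way, and no algorithm can tell when it is. For general quantum channels with block encoders, the region has a single-letter description.

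Several questions remain. We do not give a single-letter formula for slot-by-slot encoders, and we do not evaluate the entangled region of IDE channels. The channels in Theorem \ref{thm:extreme} have very large alphabets and use much entanglement per slot. It would be useful to know the largest gain under bounds on either quantity, and whether standard fading models exhibit a gain.

\appendices
\section{Proofs of Theorem \ref{thm:general} and Proposition \ref{prop:classical}}\label{app:general}
\subsection{Converse proof for Theorem \ref{thm:general}}
For an adaptive protocol,
\begin{align}
(1-P_{\sf c})\log M-h_b(P_{\sf c})&\le\II(W;V_{T+1})\label{eq:fano}\\
&=\sum_{t\in[T]}\big(\II(W;\hat S_tQ_t)-\II(W;V_t)\big).\label{eq:telescope}
\end{align}
Step \eqref{eq:fano} holds for $P_{\sf c}\le1/2$ by Fano's inequality and the Holevo bound. Step \eqref{eq:telescope} uses $V_{t+1}=\hat S_tQ_t$ and $\II(W;V_1)=0$.

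Let $\tau$ be uniform on $[T]$ and independent of everything else. Take $U=W$, $A'=A'_\tau$ and $B=(\tau,V_\tau)$. Let $\mathcal{M}$ read $\tau$, apply $\mathcal{M}_\tau$, discard the feedback system, and keep $Q=(\tau,Q_\tau)$. Since $S_t$ is independent of $WA'_tV_t$, this is a single-letter scheme. Its $r$ is $1/T$ times \eqref{eq:telescope}, and its $p$ is $\frac1T\sum_tP_{\sf d}^t\le P_{\sf d}$. Hence $\mathfrak{R}_a^*$ is contained in the right side of \eqref{eq:general}.

\subsection{Achievability proof for Theorem \ref{thm:general}}
Fix a single-letter scheme. Sharing $\sigma_{A'B}^{\otimes T}$ achieves $(0,p)$, so assume $r>0$ and let $0<\delta<r/2$. Put
\begin{align}
M=\lfloor2^{T(r-2\delta)}\rfloor,\qquad L=\lceil2^{T(\II(U;B)+\delta)}\rceil .
\end{align}
The parties share $T$ copies of a purification of $\sigma_B$, with the purifying systems at the transmitter. They also share a random codebook $\mathcal{C}=\{u_t(w,l)\colon t\in[T],w\in[M],l\in[L]\}$ whose entries are i.i.d. with distribution $P_U$. Define the ideal encoded state
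\begin{align}
\hat\sigma^{w,\mathcal{C}}=\frac1L\sum_{l\in[L]}\bigotimes_{t\in[T]}\sigma_{A'B}^{u_t(w,l)} .
\end{align}
The rate of $l$ exceeds $\II(U;B)$. So the quantum soft covering lemma \cite{CG} gives $\EE\,\xi_{w,\mathcal{C}}\to0$ as $T\to\infty$, where $\xi_{w,\mathcal{C}}=\Vert\hat\sigma^{w,\mathcal{C}}_{B^T}-\sigma_B^{\otimes T}\Vert_1$. By Uhlmann's theorem \cite{Wilde}, some channel on the transmitter's systems produces a state within trace norm $2\sqrt{\xi_{w,\mathcal{C}}}$ of $\hat\sigma^{w,\mathcal{C}}$. Use it as the encoder. The receiver applies $\mathcal{M}$ in every slot and keeps the codebook.

For each $w$, using the ideal state in place of the actual one changes all error probabilities by $o(1)$, uniformly in $w$ and $t$. It remains to analyze the ideal state. Since $\EE_{\mathcal{C}}\hat\sigma^{w,\mathcal{C}}=\sigma_{A'B}^{\otimes T}$, its detection error is $p$ in every slot. The stored systems form the output of the memoryless classical-quantum channel $u\mapsto\kappa^u_{\hat SQ}$ for the codeword $(w,l)$, with $l$ uniform. The rate of $(w,l)$ tends to $\II(U;\hat SQ)-\delta$. By the random coding theorem for such channels \cite{HN}, the decoding error averaged over $\mathcal{C}$ tends to zero. By symmetry it is the same for every message. Thus $(r-2\delta,p)\in\mathfrak{R}_b^*$. Since $\mathfrak{R}_b^*\subseteq\mathfrak{R}_a^*$, the theorem follows.\hfill\qed

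\subsection{Proof of Proposition \ref{prop:classical}}
Given $X$, the pair $(S,Y)$ is independent of $UB$. This fact and data processing give
\begin{align}
r\le\II(U;Y\mid B)\le\II(UX;Y\mid B)=\II(X;Y\mid B)\le\II(XB;Y)=\II(X;Y)\le C.
\end{align}
For the same reason, conditioned on $X=x$ the detector is a randomized function of $Y$. Hence $p\ge\EE\,e(X)\ge P_{{\sf e},\min}$.

By \cite[Thm.~1]{YJ}, $\mathfrak{R}_u^*$ lies in the closed convex hull of the pairs obtained as follows from an input ensemble with average state $\sigma$. The rate is at most the output Holevo information, and $\Pe\ge\frac12(1-\Vert\pi_1\mathcal{N}^{(1)}(\sigma)-\pi_2\mathcal{N}^{(2)}(\sigma)\Vert_1)$. For a classical channel, let $P_X$ be the diagonal of $\sigma$. The first quantity is then at most $\II(X;Y)$, and the second is the error in \eqref{eq:unent}. The right side of \eqref{eq:unent} is closed by compactness. It is achieved by a shared i.i.d. codebook, a likelihood ratio test in each slot, and time sharing with randomly assigned slots.\hfill\qed

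\section{Proof of Theorem \ref{thm:game}}\label{app:game}
\subsection{Achievability proof}
Fix a strategy for $G$ with losing probability $\lambda$. For each slot and each $\phi\in\Phi$, the parties share an independent copy of its state. To send $k$, the transmitter measures copy $\phi$ with the question $\phi(k)$, for every $\phi$. It calls the answers $a_\phi$ and sends $(k,(a_\phi)_\phi)$.

In data mode, the receiver reads $S$. On the test output $(\phi,j,c)$, it measures copy $\phi$ with question $j$, obtains $b$, and announces $\hat S=1+(c\oplus b)$. For every $k$, the pair $(\phi(k),j)$ has distribution $\mu$. The detection error is therefore $(1-1/m)\lambda$, whichever codeword is sent.

The receiver stores $Y$. Because $S$ is uniform, so is $c$, and the distribution of $Y$ given the input depends only on $k$. Thus $k\to Y$ is a discrete memoryless channel of capacity $C$, and an ordinary code achieves $(C,\lambda)$. Time sharing with $(0,0)$ gives the upper bounds in \eqref{eq:gameu} and \eqref{eq:gamee}. The protocol is unentangled if the strategy is classical, and it has $P_{\sf d}=0$ if the strategy is perfect.

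\subsection{Entropy forces losses}
\begin{lemma}\label{lem:key}
Let $\rho_{XB}$ be a classical-quantum state, where $X=(K,(a_\phi)_\phi)$ is an input of $N[G,m]$. For each $\phi$ and $j$, let $\{\Lambda^{\phi,j}_b\}_{b\in\{0,1\}}$ be a POVM on $B$. Draw a random hash $\phi$ independently of $XB$, draw $j\sim\mu(\cdot\mid\phi(K))$, and measure $B$ to obtain $b$. Then $\lambda=\Pr\big(b\ne f(\phi(K),a_\phi,j)\big)$ satisfies
\begin{align}\label{eq:key}
\lambda\ge\ell_q(G)\frac{\HH(K\mid B)}{n}-\frac{8|\mathcal{J}|+7}{m}-2\big(|\mathcal{I}|2^{-m}\big)^{1/4}.
\end{align}
If $\dim B=1$, the same holds with $\ell_c(G)$ in place of $\ell_q(G)$.
\end{lemma}

We split a purification into a part on which $K$ is hard to guess and a remainder. The split is chosen so that the two parts hardly interfere, by a pigeonhole argument of the kind used in regularity lemmas \cite{Gowers}. The first part has weight at least about $\HH(K\mid B)/n$. On that part, leftover hashing \cite{Renner} hides the question from Bob. A change of purification then produces a strategy for $G$, as in information-theoretic proofs of parallel repetition \cite{JPY}.

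\begin{proof}
\emph{Setup.} Let $B'$ be a copy of $B$. For $\tau\ge0$ on $B$, write $\ket{\sqrt\tau}=(I\otimes\sqrt\tau)\sum_l\ket l_{B'}\ket l_B$. Write $\rho_{XB}=\sum_x\ket x\!\bra x\otimes\rho_x$ and let $F=XB'$. We work with tuples $z=(z_k)_{k\in[2^n]}$ of vectors in $F\otimes B$, which we also regard as vectors in $\mathbb{C}^{2^n}\otimes F\otimes B$. Define the unit vector $\psi$ and the operators $\rho_k$ by
\begin{align}
\psi_k=\sum_{x\text{ with first entry }k}\ket x\ket{\sqrt{\rho_x}},\qquad\rho_k=\Tr_F\psi_k\psi_k^\dagger .
\end{align}
Then $\rho_B=\sum_k\rho_k$. Let $P_a^\phi$ be the projector on $F$ onto the inputs with $a_\phi=a$, and put
\begin{align}
L_i^\phi=\sum_j\mu(j\mid i)\sum_aP_a^\phi\otimes\Lambda^{\phi,j}_{1\oplus f(i,a,j)},\qquad(L^\phi z)_k=L^\phi_{\phi(k)}z_k,\qquad L=\EE_\phi L^\phi .
\end{align}
All these operators lie between $0$ and $I$, and $\lambda=\langle\psi,L\psi\rangle$.

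Define the \emph{guessing norm} by
\begin{align}\label{eq:gnorm}
\gn z^2=\max_{\text{POVM }\{M_k\}\text{ on }B}\sum_k\langle z_k,(I\otimes M_k)z_k\rangle=\min\big\{\Tr\omega\colon\omega\ge\Tr_Fz_kz_k^\dagger\ \text{ for all }k\big\}.
\end{align}
The equality is semidefinite programming duality \cite{KRS}. The first expression shows that $\gn\cdot$ is a norm. Suppose that $C_k$ are contractions on $F$ and $D$ is a contraction on $B$. The map $(z_k)_k\mapsto((C_k\otimes D)z_k)_k$ does not increase this norm, because a feasible $\omega$ can be replaced by $D\omega D^\dagger$. Each $L^\phi$ is a sum of $2|\mathcal{J}|$ such maps, one for each $(j,b)$, with $D=\Lambda_b^{\phi,j}$ and $C_k=\mu(j\mid\phi(k))\sum_{a\colon f(\phi(k),a,j)\ne b}P_a^\phi$. Therefore
\begin{align}\label{eq:Lbound}
\gn{Lz}\le2|\mathcal{J}|\,\gn z .
\end{align}

\emph{Step 1: The decomposition.} For $\beta>0$, let
\begin{align}
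\Psi(\beta)=\min_z\big(\Vert\psi-z\Vert^2+\beta\gn z^2\big).
\end{align}
This function is nondecreasing and takes values in $[0,1]$. Hence some $\beta\in\{2^{m+1},2^{m+2},\dots,2^{2m}\}$ has $\Psi(\beta)-\Psi(\beta/2)\le1/m$. Fix this $\beta$, let $u$ be a minimizer, and put $v=\psi-u$. Using $u$ as a candidate for $\Psi(\beta/2)$ gives
\begin{align}\label{eq:plateau}
\beta\gn u^2\le2/m,\qquad\text{and so}\qquad\gn u^2\le2^{-m}.
\end{align}
For every $z$ and every real $s$, minimality and the triangle inequality give
\begin{align}
\Vert v-sz\Vert^2+\beta\big(\gn u+|s|\gn z\big)^2\ge\Vert v\Vert^2+\beta\gn u^2 .
\end{align}
Letting $s\to0$ from both sides shows that $|\mathrm{Re}\langle v,z\rangle|\le\beta\gn u\gn z$. Take $z=Lu$ and use \eqref{eq:Lbound}, \eqref{eq:plateau} and $\langle v,Lv\rangle\ge0$. This gives
\begin{align}\label{eq:step1}
\lambda\ge\langle u,Lu\rangle+2\,\mathrm{Re}\langle v,Lu\rangle\ge\langle u,Lu\rangle-8|\mathcal{J}|/m .
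\end{align}
Stationarity along the ray through $u$ gives $\mathrm{Re}\langle v,u\rangle=\beta\gn u^2$. Expanding $\Vert u+v\Vert^2=1$, we obtain
\begin{align}\label{eq:unorm}
\Vert u\Vert^2=1-\Psi(\beta)-\beta\gn u^2\le1 .
\end{align}

\emph{Step 2: The weight of $u$.} Put $\gamma=2^{-3m}$ and $\Gamma_k=(\rho_k-\gamma\rho_B)_+$. Let $\Pi_k$ be the support projector of $\Gamma_k$, and let $\alpha=\sum_k\Tr\Pi_k\rho_k$. Since $\Tr\Gamma_k+\gamma\Tr\Pi_k\rho_B=\Tr\Pi_k\rho_k$,
\begin{align}\label{eq:alpha}
\sum_k\Tr\Gamma_k\le\alpha,\qquad\sum_k\Tr\Pi_k\rho_B\le1/\gamma .
\end{align}
Let $\Omega_k=\gamma\rho_B+\Gamma_k$, so that $\Omega_k\ge\rho_k$. Define $z_k=(I\otimes\gamma\rho_B\Omega_k^{-1})\psi_k$. Then $\psi_k-z_k=(I\otimes\Gamma_k\Omega_k^{-1})\psi_k$. Whenever $0\le O\le\Omega_k$, we have
\begin{align}
O\Omega_k^{-1}\rho_k\Omega_k^{-1}O\le O\Omega_k^{-1}O\le O .
\end{align}
The choice $O=\gamma\rho_B$ gives $\gn z^2\le\gamma$, and the choice $O=\Gamma_k$ gives $\Vert\psi-z\Vert^2\le\alpha$. Hence $\Psi(\beta)\le\alpha+\beta\gamma\le\alpha+2^{-m}$.

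The test $\sum_k\ket k\!\bra k\otimes\Pi_k$ accepts $\rho_{KB}$ with probability $\alpha$. By \eqref{eq:alpha}, it accepts $2^{-n}I\otimes\rho_B$ with probability at most $2^{3m-n}$. The relative entropy between these two states is $n-\HH(K\mid B)$. Data processing therefore gives
\begin{align}
n-\HH(K\mid B)\ge\alpha(n-3m)-1\ge\alpha n-3m-1 .
\end{align}
Since $n=m^2$, it follows that $\alpha\le1-\HH(K\mid B)/n+4/m$. Substituting in \eqref{eq:unorm}, and using \eqref{eq:plateau} and $2^{-m}\le1/m$, we find
\begin{align}\label{eq:step2}
\Vert u\Vert^2\ge\HH(K\mid B)/n-7/m .
\end{align}

\emph{Step 3: Hashing hides the question.} Let
\begin{align}
\tau_k=\Tr_Fu_ku_k^\dagger,\qquad\tau=\sum_k\tau_k,\qquad\tau_i^\phi=\sum_{k\colon\phi(k)=i}\tau_k,\qquad Z_i^\phi=\tau_i^\phi-\mu(i)\tau .
\end{align}
By \eqref{eq:gnorm} and \eqref{eq:plateau}, there is an $\omega$ with $\Tr\omega\le2^{-m}$ and $\tau_k\le\omega$ for all $k$. Then
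\begin{align}
\EE_\phi\Vert Z_i^\phi\Vert_1^2&\le\Tr\omega\cdot\EE_\phi\Tr\big(\omega^{-1/2}Z_i^\phi\omega^{-1/2}Z_i^\phi\big)\label{eq:holder}\\
&\le2^{-m}\mu(i)\sum_k\Tr\big(\omega^{-1/2}\tau_k\omega^{-1/2}\tau_k\big)\label{eq:variance}\\
&\le2^{-m}\mu(i).\label{eq:collision}
\end{align}
Step \eqref{eq:holder} is H\"older's inequality. Step \eqref{eq:variance} holds because the indicators of the events $\phi(k)=i$ are independent over $k$, with mean $\mu(i)$ and variance at most $\mu(i)$. Step \eqref{eq:collision} uses $\tau_k\le\omega$ and $\Tr\tau=\Vert u\Vert^2\le1$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:step3}
\EE_\phi\sum_i\Vert Z_i^\phi\Vert_1\le\big(|\mathcal{I}|2^{-m}\big)^{1/2}.
\end{align}

\emph{Step 4: A strategy for the game.} Fix $\phi$. Let $u^i$ be the tuple obtained from $u$ by setting to zero all entries with $\phi(k)\ne i$. With $L_i^\phi$ acting trivially on $\mathbb{C}^{2^n}$, we have $\langle u,L^\phi u\rangle=\sum_i\langle u^i,L_i^\phi u^i\rangle$. The vector $u^i$ purifies $\tau_i^\phi$. So $u^i=(J_i\otimes I)\ket{\sqrt{\tau_i^\phi}}$ for some isometry $J_i\colon B'\to\mathbb{C}^{2^n}\otimes F$. Put $\tilde u^i=(J_i\otimes I)\ket{\sqrt{\mu(i)\tau}}$. The Powers--St{\o}rmer inequality \cite{PS} gives
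\begin{align}\label{eq:ps}
\Vert u^i-\tilde u^i\Vert^2=\Tr\Big(\sqrt{\tau_i^\phi}-\sqrt{\mu(i)\tau}\Big)^2\le\Vert Z_i^\phi\Vert_1 .
\end{align}
If $u\ne0$, consider the following strategy for $G$. The players share $\ket{\sqrt\tau}/\Vert u\Vert$. On question $i$, Alice applies $J_i$ and measures $\{P_a^\phi\}_a$. On question $j$, Bob measures $\{\Lambda_b^{\phi,j}\}_b$. Its losing probability is $\sum_i\langle\tilde u^i,L_i^\phi\tilde u^i\rangle/\Vert u\Vert^2$. Consequently,
\begin{align}\label{eq:strategy}
\sum_i\langle\tilde u^i,L_i^\phi\tilde u^i\rangle\ge\ell_q(G)\Vert u\Vert^2,
\end{align}
and this also holds for $u=0$. If $\dim B=1$, the strategy is classical, so \eqref{eq:strategy} holds with $\ell_c(G)$.

Both families $(u^i)_i$ and $(\tilde u^i)_i$ have total squared norm $\Vert u\Vert^2\le1$, and $\Vert L_i^\phi\Vert\le1$. Replacing $\tilde u^i$ by $u^i$ in \eqref{eq:strategy} thus changes the left side by at most $2(\sum_i\Vert u^i-\tilde u^i\Vert^2)^{1/2}$. Average over $\phi$, and use \eqref{eq:ps}, \eqref{eq:step3} and Jensen's inequality. We obtain
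\begin{align}
\langle u,Lu\rangle\ge\ell_q(G)\Vert u\Vert^2-2\big(|\mathcal{I}|2^{-m}\big)^{1/4}.
\end{align}
Together with \eqref{eq:step1} and \eqref{eq:step2}, this proves \eqref{eq:key}.
\end{proof}

\subsection{Converse proof}
Consider any state $\rho_{XB}$ at the input of $N[G,m]$, and any detector on $YB$ with error $p$. The mode and the hash are independent of $XB$. In data mode, the output has conditional mutual information $\HH(K\mid B)$ with $X$ given $B$. In test mode, the rest of the output is the classical pair $(j,c)$, which takes at most $2|\mathcal{J}|$ values. So $\II(X;Y\mid B)\le\HH(K\mid B)/m+\log(2|\mathcal{J}|)$. Since $C\ge m$,
\begin{align}\label{eq:ratebound}
\frac{\II(X;Y\mid B)}{C}\le\frac{\HH(K\mid B)}{n}+\frac{\log(2|\mathcal{J}|)}{m}.
\end{align}

Define $\{\Lambda_b^{\phi,j}\}_b$ by the following procedure. Draw a uniform bit $c$, run the detector on $(\phi,j,c)$ and $B$, and output $b=c\oplus(\hat S-1)$. In the actual test mode, $c$ is also uniform and independent of $(X,B,\phi,j)$. Moreover, $\hat S\ne S$ exactly when $b\ne f(\phi(K),a_\phi,j)$. Hence $p\ge(1-1/m)\lambda\ge\lambda-1/m$, with $\lambda$ as in Lemma \ref{lem:key}. Combining \eqref{eq:key} and \eqref{eq:ratebound}, and using $\log|\mathcal{J}|\le|\mathcal{J}|$, gives
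\begin{align}\label{eq:halfplane}
p\ge\ell_q(G)\frac{\II(X;Y\mid B)}{C}-\epsilon_m .
\end{align}
By Theorem \ref{thm:general} and Proposition \ref{prop:classical}, this proves the lower bound in \eqref{eq:gamee}. For $\dim B=1$, the same argument gives $p\ge\ell_c(G)\II(X;Y)/C-\epsilon_m$. This linear inequality is preserved by the convex hull in \eqref{eq:unent}, which proves the lower bound in \eqref{eq:gameu}.\hfill\qed

\section{Proofs of Theorem \ref{thm:extreme}, Theorem \ref{thm:undec} and Corollary \ref{cor:dim}}\label{app:amplify}
\subsection{Amplification}
Let $G^{\otimes g}$ be the game in which $g$ independent copies of $G$ must all be won. The parallel repetition theorems for projection games, classical \cite{Rao} and quantum \cite[Thm.~1.1]{DSV}, imply the following. There is a universal rational constant $\zeta<1$ such that, for $x\in\{c,q\}$,
\begin{align}\label{eq:parrep}
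\ell_x(G)\ge1/40\quad\Longrightarrow\quad1-\ell_x(G^{\otimes g})\le\zeta^g .
\end{align}
To return to a binary game, we use the inner product construction of Goldreich and Levin \cite{GL,AC}. In the game $G^{\oplus g}$, Alice plays as in $G^{\otimes g}$. Let $b^\star\in\{0,1\}^{\nu g}$ be Bob's winning answer in $G^{\otimes g}$. In addition to his $g$ questions, Bob receives a uniform $o\in\{0,1\}^{\nu g}$, and he must output $o\cdot b^\star$ modulo $2$.

\begin{lemma}\label{lem:amp}
If $G$ has a perfect quantum strategy, so does $G^{\oplus g}$. For $x\in\{c,q\}$, if $\ell_x(G)\ge1/40$, then $\ell_x(G^{\oplus g})\ge(1-\zeta^{g/2})/2$.
\end{lemma}
\begin{proof}
Independent copies of a perfect strategy prove the first claim. For the second, take a strategy for $G^{\oplus g}$ with state $\rho$ and losing probability $\lambda$. Suppress the questions from the notation. Let $\{P_a\}$ be Alice's POVM, and let $O_o$ be Bob's POVM element for outcome $0$ minus that for outcome $1$. The Hermitian operators $\hat O_b=\EE_o(-1)^{o\cdot b}O_o$ satisfy $\sum_b\hat O_b^2=\EE_oO_o^2\le I$. So $\{\hat O_b^2\}_b$ can be completed to a POVM for Bob in $G^{\otimes g}$. With the expectation taken over the questions, Cauchy--Schwarz gives
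\begin{align}
1-2\lambda=\EE\sum_a\Tr\rho\,(P_a\otimes\hat O_{b^\star})\le\Big(\EE\sum_a\Tr\rho\,(P_a\otimes\hat O_{b^\star}^2)\Big)^{1/2}\le\big(1-\ell_q(G^{\otimes g})\big)^{1/2}.
\end{align}
For a deterministic classical strategy, all the operators are scalars and the new strategy is classical. Now apply \eqref{eq:parrep}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extreme}}
Let $G$ be the pentagram game of Example \ref{ex:penta}. Choose $g$ with $\zeta^{g/2}\le\epsilon$. Then choose $m\ge\max(2,1/\epsilon)$ so that $\epsilon_m\le\epsilon/2$ for the game $G^{\oplus g}$. By Lemma \ref{lem:amp} and Theorem \ref{thm:game}, the channel $N[G^{\oplus g},m]$ has $E_e(R)=0$ and
\begin{align}\label{eq:finalgap}
E_u(R)\ge\frac{1-\epsilon}{2}\cdot\frac RC-\frac\epsilon2\ge\frac R{2C}-\epsilon .
\end{align}
Its capacity is at least $m$.\hfill\qed

\subsection{Proof of Theorem \ref{thm:undec}}
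By \cite[Sec.~12]{JNVWY}, one can compute from a Turing machine a finite two-player game $G_0$, with a rational question distribution, that has the following properties. If the machine does not halt, its quantum value is at most $1/2$. If the machine halts, $G_0$ has a perfect finite-dimensional \emph{oracularizable} strategy. This is a projective strategy on a maximally entangled state in which the players agree on equal questions, and in which one player's measurements for $q_1$ and $q_2$ commute whenever the pair $(q_1,q_2)$ can be asked.

Define a projection game $G_1$. Alice receives a question pair $(q_1,q_2)$ of $G_0$ and answers with an accepted pair $(a_1,a_2)$. Bob receives $(l,q_l)$ for a uniform $l\in\{1,2\}$ and must output $a_l$. In the halting case, $G_1$ has a perfect quantum strategy, since Alice can perform both commuting measurements. In general, if $G_0$ has quantum value $\omega_0$, then $G_1$ has quantum value at most $\sqrt{(1+\omega_0)/2}$; see \cite[Claim~2.8]{DSV} and \cite[Lemmas~2.6 and 2.7]{TV}. So $\ell_q(G_1)\ge1-\sqrt3/2>1/20$ in the non-halting case.

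There is one exceptional case. If some question pair of positive probability has no accepted answers, then $G_1$ is not defined. This can be checked, and it implies that the machine does not halt. We then let $G_1$ be the CHSH game, which also has $\ell_q>1/20$.

Let $G$ play $G_1$ or the pentagram game with probability $1/2$ each. Both players are told which, and Bob's answers are padded to a common length. Then $\ell_c(G)\ge1/40$ in every case. If the machine halts, $G$ has a perfect quantum strategy. Otherwise $\ell_q(G)\ge1/40$. Choose $g$ and $m$ as in the proof of Theorem \ref{thm:extreme}, and output $N[G^{\oplus g},m]$. Every step is computable, and all probabilities are rational. The three claims follow from Lemma \ref{lem:amp} and Theorem \ref{thm:game}, as in \eqref{eq:finalgap}.\hfill\qed

\subsection{Proof of Corollary \ref{cor:dim}}
Suppose such a function exists, and fix a rational $\epsilon$ with $0<\epsilon<1/2-\eta$. Given a Turing machine, construct the channel of Theorem \ref{thm:undec} and compute its integer $D$. Let $\chi$ be the maximum of $\II(X;Y\mid B)/(2C)-p$ over all states $\rho_{XB}$ and detector POVMs with $\dim B=D$. This is the maximum of a computable continuous function over an explicit compact set, so finite nets approximate it to any precision.

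If the machine does not halt, then \eqref{eq:halfplane} and the choice of $g$ and $m$ give $\chi\le\epsilon$. If it halts, then $E_b(C)=0$, so the restricted region contains $(C,\eta)$. Since $r\le\II(X;Y\mid B)$, this gives $\chi\ge1/2-\eta>\epsilon$. Approximating $\chi$ would therefore decide the halting problem.\hfill\qed

\section{Proof of Theorem \ref{thm:block}}\label{app:block}
\subsection{Achievability with a block encoder}
Let $U$ be uniform on $\{+,-\}$, and let $\sigma^\pm_{A'B}$ be the orthogonal pure states $(\ket-\ket0\pm\ket1\ket1)/\sqrt2$. Let $\mathcal{M}$ be the projective measurement that announces $\hat S=1$ on their span and $\hat S=2$ on its complement. In state $2$, the output is $\ket+\ket0$ with probability $1/4$, and it is $\ket\bot(-\sqrt{1/3}\ket0\pm\sqrt{2/3}\ket1)$ with probability $3/4$. These vectors are orthogonal to the span. So $\hat S=S$, and the measurement causes no disturbance. The states $\sigma_B^\pm$ have eigenvalues $\cos^2(\pi/8)$ and $\sin^2(\pi/8)$, and their average is $I/2$. Hence $p=0$ and
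\begin{align}
r=\Big(\frac12+\frac38h_b(1/3)\Big)-\Big(1-h_b\big(\cos^2(\pi/8)\big)\Big)>0.445 .
\end{align}
Theorem \ref{thm:general} gives $(0.445,0)\in\mathfrak{R}_b^*$.

\subsection{Converse for slot-by-slot encoders}
Consider an entangled protocol with $P_{\sf d}\le\delta^2$, where $0<\delta\le10^{-2}$. We first show that accurate detection leaves each encoder almost no freedom. We then change the encoders one slot at a time, in the spirit of the quantum Wasserstein distance \cite{DMTL}.

\emph{Step 1: The input lies near a fixed subspace.} Fix a slot and write $A'B$ for $A'_tB_t$. Let $\sigma$ be its state averaged over the message, and let $P_{\rm I}$ and $P_{\rm II}$ be the detection errors given $S_t=1$ and $S_t=2$. Then $P_{\rm I}+P_{\rm II}\le2\delta^2$. Let $\Lambda$ be the POVM element for $\hat S=1$, compressed to the unerased subspace, and let $O=\bra+\Lambda\ket+$, an operator on $B$. By \eqref{eq:qubit},
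\begin{align}
P_{\rm I}=\Tr\sigma(I-\Lambda),\qquad P_{\rm II}\ge\Tr\sigma(\ket0\!\bra0\otimes O).
\end{align}
Let $\Pi$ be the spectral projector of $O$ for eigenvalues above $\delta$, and let $\Pi^\perp=I-\Pi$. Define the isometry $J=\ket-\otimes\Pi^\perp+\ket1\otimes\Pi$ from $B$ to $A'B$. Then
\begin{align}
I-JJ^\dagger=P_1+P_2,\qquad P_1=\ket+\!\bra+\otimes\Pi^\perp,\qquad P_2=\ket0\!\bra0\otimes\Pi .
\end{align}
Since $\Pi\le O/\delta$, we have $\Tr\sigma P_2\le P_{\rm II}/\delta$. Also $\Vert P_1\Lambda\Vert^2\le\Vert P_1\Lambda P_1\Vert\le\delta$. For a purification $\psi$ of $\sigma$, this gives $\Vert P_1\psi\Vert\le\Vert P_1\Lambda\psi\Vert+\Vert(I-\Lambda)\psi\Vert\le\sqrt\delta+\sqrt{P_{\rm I}}$. Therefore
\begin{align}\label{eq:near}
\Tr\sigma(I-JJ^\dagger)\le2\delta+2P_{\rm I}+P_{\rm II}/\delta\le4\delta .
\end{align}

\emph{Step 2: Extensions are nearly unique.} Let $\omega$ and $\omega'$ be states on $A'BF$, for an arbitrary system $F$, with $\omega_{A'B}=\omega'_{A'B}=\sigma$ and $\omega_{BF}=\omega'_{BF}$. We claim that
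\begin{align}\label{eq:rigid}
\tfrac12\Vert\omega-\omega'\Vert_1\le10\sqrt\delta .
\end{align}
Let $\xi=J^\dagger\omega J$ and $\xi'=J^\dagger\omega'J$. By \eqref{eq:near} and the gentle operator lemma \cite{Wilde}, $\Vert\omega-J\xi J^\dagger\Vert_1\le4\sqrt\delta$, and likewise for $\omega'$. So the map $\mathcal{T}(\xi)=\Tr_{A'}J\xi J^\dagger$ satisfies $\Vert\mathcal{T}(\xi-\xi')\Vert_1\le8\sqrt\delta$.

With respect to $\Pi$, the map $\mathcal{T}$ preserves the diagonal blocks and multiplies the off-diagonal blocks by $\braket{1|-}=-1/\sqrt2$. Writing $Z=2\Pi-I$, its inverse is
\begin{align}
\mathcal{T}^{-1}(\xi)=\frac{1-\sqrt2}{2}\,\xi+\frac{1+\sqrt2}{2}\,Z\xi Z ,
\end{align}
which increases the trace norm by a factor of at most $\sqrt2$. Hence $\Vert\omega-\omega'\Vert_1\le8(1+\sqrt2)\sqrt\delta$, and \eqref{eq:rigid} follows.

\emph{Step 3: Changing one encoder at a time.} For $0\le t\le T$, define
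\begin{align}
\omega^{(t)}=\frac1{M^2}\sum_{w,w'}\ket{w'}\!\bra{w'}\otimes\Big(\bigotimes_{l\le t}\mathcal{E}_l^{(w)}\otimes\bigotimes_{l>t}\mathcal{E}_l^{(w')}\Big)(\rho).
\end{align}
Here $\omega^{(0)}$ is the actual state of $WA'^TB^T$, and $\omega^{(T)}$ is the product of its marginals on $W$ and on $A'^TB^T$. Thus
\begin{align}\label{eq:hybrid}
\II(W;A'^TB^T)=\sum_{t\in[T]}\big(\HH(\omega^{(t)})-\HH(\omega^{(t-1)})\big).
\end{align}
Fix $t$, and let $F$ consist of all systems other than $A'_tB_t$. The states $\omega^{(t)}$ and $\omega^{(t-1)}$ have the same marginal on $B_tF$, because the encoders preserve the trace. On $A'_tB_t$, both have the message-averaged marginal $\sigma$. So \eqref{eq:rigid} applies, and the $t$-th term of \eqref{eq:hybrid} is a difference of two values of $\HH(A'_t\mid B_tF)$.

For a qubit $A'_t$ and states at trace distance at most $\Delta\le1$, such a difference is at most $2\Delta+(1+\Delta)h_b(\Delta/(1+\Delta))$, whatever the dimension of $B_tF$ \cite[Lemma~2]{Winter}. Take $\Delta=10\sqrt\delta$. Fano's inequality and data processing bound $(1-P_{\sf c})\log M-h_b(P_{\sf c})$ by \eqref{eq:hybrid}. Dividing by $T$, and letting $P_{\sf c}\to0$ and $\delta^2\downarrow\Pe$, proves \eqref{eq:slotbound}.\hfill\qed

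\end{document}
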